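# Exact Simulation of Mean Payoff in Unknown Discrete- and Continuous-Time MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking of mean payoff in an unknown Markov decision process (MDP) or continuous-time MDP (CTMDP) returns an interval that is probably correct. We ask whether one can instead flip a coin whose bias is *exactly* the optimal mean payoff. If the number of successors of each action is known, this is always possible. We characterize the systems on which it can be done with finitely many samples in expectation, and give one algorithm achieving this on all of them. For Markov chains with $n$ states and least transition probability $p$, the optimal expected cost is $\Theta(n^2/p)$, whatever the hitting times. If only a lower bound on $p$ is known, no exact coin exists. However, an exact coin does exist after an arbitrarily small, known shrinkage of the value towards $1/2$.

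## 1 Introduction

*Markov decision processes* (MDP) and their continuous-time version (CTMDP) describe systems that combine control with chance [19]. Their long-run performance is measured by the *mean payoff*, the average reward earned under an optimal strategy. When the system can only be sampled, the analysis is called *statistical model checking* (SMC).

Classical SMC [22] rests on a coin. One simulation of a bounded property yields a bit whose bias is the quantity of interest, and any test or confidence interval for a Bernoulli parameter then applies. Mean payoff offers no obvious such bit. It depends on an infinite run, and on an optimal strategy that finitely many samples cannot in general identify with certainty.

Agarwal, Guha, Křetínský and Pazhamalai [1] give probably approximately correct (PAC) algorithms for mean payoff, and their construction contains an imperfect coin. In an end component with estimated value $[l,u]$, their action **stay** leads to $s_+$ with probability $l$, to $s_-$ with probability $1-u$, and otherwise to an "undecided" state $s_?$. We ask whether $s_?$ is needed:

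> *Can finitely many samples of an unknown system produce a bit whose bias is exactly its optimal mean payoff?*

The answer separates the two settings of [1]. A *blackbox* algorithm knows a lower bound $p_{\min}$ on the transition probabilities, while a *greybox* algorithm also knows how many successors each action has. Write $n$ for the number of states, $m$ for the number of state-action pairs, $p$ for the least transition probability and $N$ for the number of samples drawn.

*Our contribution* is the following.

- We give an exact coin for all greybox MDP and CTMDP, with $\mathbb P(N>t)=O(\sqrt{K/t})$ for $K=mn^2\ln(2m)/p$. It solves at most two fully known models (Sec. 4).
- We show that finite expected cost is possible precisely when the value has a second-order expansion at the true parameters. One algorithm attains it on all such systems, and almost every system is of this kind (Sec. 4).
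- For greybox Markov chains we sample exactly from the long-run distribution with $O(n^2/p)$ expected samples, which is optimal (Sec. 5).
- For blackbox systems no exact coin exists. For every $0<\eta<1/2$ we construct a coin of bias exactly $\eta+(1-2\eta)v$, where $v$ is the value. On Markov chains its cost is optimal in $n$, $p_{\min}$ and $\eta$ (Sec. 6).

### Related work

The blackbox and greybox settings come from [2]. For PAC analysis, the first reduces to the second by sampling until a missed transition is unlikely; see [10], which also gives recent anytime-valid algorithms. These methods bound the error and do not remove it.

Exact stationary sampling of an unknown irreducible chain on a known state set was studied by Asmussen, Glynn and Thorisson [3], Lovász and Winkler [13], and Propp and Wilson [18]. With our sampling access, the cost in [18] is of the order of the mean hitting time. This can be exponential in $n$ for constant $p$. We show that greybox information makes the cost quadratic. Our sampler adapts the acceptance rule of ensemble rejection sampling [4], and our blackbox impossibility proof is in the spirit of [3]. None of these works involves control.

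Our question is a *Bernoulli factory* problem [8]. General existence criteria in several parameters are known [14,17], and they apply in discrete time once the graph is fixed. They give no cost bound polynomial in the size of the system. Polynomial bounds are known for sampling combinatorial objects with given marginals [16]. For one parameter, running-time tails were related to smoothness on an interval in [15,5]. Our characterization is multivariate and concerns a single system.

We also use four known ideas:

- multiplicative robustness of values [21];
- estimators whose relative error has a known law [7];
- random truncation of a telescoping series [20], used for one-parameter factories in [14,9];
- reverse-time martingales [11].

## 2 Preliminaries

**Definition 1 (System).** A *CTMDP* has a finite state set $S$, an initial state $s_{\rm init}$, finitely many actions in each state (at least one), rewards $r:S\to[0,1]$, and rates $R(s,a,s')\ge0$ with $\lambda(s,a)=\sum_{s'}R(s,a,s')>0$. Playing $a$ in $s$ takes an exponential holding time of rate $\lambda(s,a)$. Independently, it leads to $s'$ with probability $R(s,a,s')/\lambda(s,a)$. An *MDP* has $\lambda\equiv1$ and no holding times. A *system* is either of the two. A *Markov chain* is a system with one action per state.

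We assume that all states are reachable. A *transition* is a triple $e=(s,a,s')$ with $R_e>0$, and the *graph* $G$ is the set of transitions. The symbols $n,m,p,K$ are as in Sec. 1.

The *value* $v$ is the maximal expected long-run average reward from $s_{\rm init}$. The average is per step for MDP and per unit of time for CTMDP. The value is attained by a positional strategy [19].

**Definition 2 (Blackbox and greybox, after [1]).** An algorithm sees $s_{\rm init}$ and the name, reward and actions of each state it has met. A *call* on such a state $s$ and action $a$ returns an independent successor and, for a CTMDP, a holding time. A *blackbox* algorithm also knows some $0<p_{\min}\le p$. A *greybox* algorithm sees the number of successors of each pair it has met.

We omit $p_{\min}$ from the greybox input, since our greybox algorithms do not need it.

**Definition 3 (Coin).** An *$\eta$-coin* is an algorithm that halts almost surely on every system and outputs $1$ with probability $\eta+(1-2\eta)v$, and $0$ otherwise. An *exact coin* is a $0$-coin.

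The *cost* $N$ is the number of calls. Real arithmetic and draws from known distributions are free. Constants in $O(\cdot)$ are absolute, while those in $O_M(\cdot)$ may depend on the system.

## 3 Overview of Our Approach

We first explain why the obvious constructions fail, and then introduce the two facts on which ours rests.

### 3.1 Naïve solutions

One could learn a model and flip a coin with the model's value. The drawback is *(D1: selection bias)*. With two actions that each win with probability $1/2$, the larger of two frequencies from $k$ samples has mean $1/2+\Theta(k^{-1/2})$.

One could learn a strategy and evaluate it on fresh samples. The drawback is *(D2: suboptimality)*: any chance of learning a wrong strategy lowers the bias.

One could refine the PAC interval whenever $s_?$ is reached. The drawback is *(D3: inconfidence)*: the intervals are sometimes wrong, which shifts the bias by an unknown amount.

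Finally, one could remove the bias by random truncation [20]. The drawback is *(D4: range)*: the resulting estimate need not lie in $[0,1]$.

### 3.2 Improved solution

We work in continuous time and on a logarithmic scale. In these coordinates, both the sensitivity of the value and the sampling noise are controlled independently of the unknown parameters.

*Sensitivity.* A greybox algorithm finds $G$ with certainty by calling each pair until all its successors have appeared. For $x\in\mathbb R^G$, consider the system with graph $G$ and rates $e^{x_e}$. In the MDP case, normalize these numbers within each pair.

Let $v_\sigma(x)$ be the mean payoff of this system under a positional strategy $\sigma$, and let $f=\max_\sigma v_\sigma$. Then $v=f(\theta)$, where $\theta_e=\ln R_e$. Write $x(F)=\sum_{e\in F}x_e$ and $\|\xi\|=2n\|\xi\|_\infty$.

**Lemma 1.** *For each $\sigma$ there are finitely many sets $F\subseteq G$ with $|F|\le n$, possibly repeated, and numbers $r_F\in[0,1]$ such that*
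$$v_\sigma(x)=\sum_F r_Fe^{x(F)}\Big/\sum_F e^{x(F)}.\tag{1}$$
*Consequently $f$, like each $v_\sigma$, satisfies*
$$f(x+\xi)\le e^{\|\xi\|}f(x),\qquad 1-f(x+\xi)\le e^{\|\xi\|}(1-f(x)).\tag{2}$$

*Noise.* For an MDP, we attach our own exponential holding time of rate $1$ to each call. In both cases, we lay the holding times of each pair end to end. The occurrences of the transitions then form independent Poisson processes of rates $R_e$.

Let $S_{k,e}$ be the time of the $k$-th occurrence of $e$, and let $\psi$ be the digamma function. For $j\ge0$ put
$$k_j=64n^2\lceil\log_2(2|G|)\rceil\,16^j,\qquad (X_j)_e=\psi(k_j)-\ln S_{k_j,e},\qquad \tau_j=\psi'(k_j).$$

**Lemma 2.** *Let $0\le i<j$.*

1. *$X_i-X_j$ is independent of $(X_j,X_{j+1},\dots)$. Its coordinates are independent and centred, with variance $\tau_i-\tau_j$. Its law does not depend on $\theta$.*
2. *$\mathbb E\exp(4^i\|X_i-\theta\|)\le2$ and $\mathbb E\exp(4^i\|X_i-X_j\|)\le2$.*
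3. *Let $N_i$ be the number of calls needed to find $G$ and observe $X_i$. For an absolute constant $c$, $\mathbb EN_i\le cK16^i$ and $\mathbb P(N_i>cK16^i)\le16^{-i}$.*

We write $\xi_j=X_{j-1}-X_j$. The algorithm can simulate this noise, and so turn a fine estimate into a coarse one without further calls. This lets it cancel the bias exactly, while (2) keeps the correction inside $[0,1]$. All proofs are in the appendix.

## 4 Algorithms for Greybox MDP and CTMDP

*A coin from two known models.* Put $\rho_j=\mathbb Ee^{\|\xi_j\|}$ and $\alpha_j=\prod_{i>j}\rho_i^{-1}$. These numbers depend only on $n$ and $|G|$, and $\alpha_j$ increases to $1$.

**Algorithm 1.**

1. Find $G$. Draw $J\ge0$ with $\mathbb P(J\le j)=\alpha_j$, and observe $X_J$.
2. If $J=0$, set $b=f(X_0)$.
3. Otherwise draw $\xi$ from the law of $\xi_J$ reweighted by $(e^{\|\xi\|}-1)/(\rho_J-1)$, and set
$$b=\frac{e^{\|\xi\|}f(X_J)-f(X_J+\xi)}{e^{\|\xi\|}-1}.$$
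4. Output $1$ with probability $b$.

By (2), $b\in[0,1]$. Each evaluation of $f$ is a linear program [19].

**Theorem 1.** *Algorithm 1 is an exact coin, and $\mathbb P(N>t)=O(\sqrt{K/t})$.*

Applied to an end component, it simulates **stay** with both $l$ and $u$ equal to the true value. The state $s_?$ is then never reached.

*Adapting to the system.* Algorithm 1 has infinite expected cost. To avoid this where possible, we measure how far $f$ is from a quadratic polynomial near the current estimate. Define the slope
$$\operatorname{sl}(\varphi,y)=\limsup_{z\to y}\frac{|\varphi(z)-\varphi(y)|}{\|z-y\|}.$$
For $0<\kappa\le1$, with $q$ ranging over polynomials of degree at most two, let
$$\omega(\kappa,x)=\inf_q\,\sup_y\ \operatorname{sl}(f-q,y)\,e^{-\|y-x\|/\kappa}.$$
Let $(A_j\varphi)(x)=\mathbb E\varphi(x+\xi_j)$, $c_j=\tau_j/(\tau_{j-1}-\tau_j)$ and $\kappa_j=32\cdot4^{-j}$. For $j\ge4$ put
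$$g_j=f-c_j(A_jf-f),\qquad\gamma_j=4\kappa_j\,\omega(\kappa_j,\cdot),$$
$$L_j=g_j-\gamma_j,\qquad U_j=g_j+\gamma_j.$$
The interval $[L_j(X_j),U_j(X_j)]$ need not contain $v$. We only need the intervals to be nested on average.

**Lemma 3.** *We have $0\le L_4\le U_4\le1$. For $j\ge5$, $A_jL_{j-1}\le L_j\le U_j\le A_jU_{j-1}$.*

**Algorithm 2.** Find $G$. For $j=4,5,\dots$:

1. Observe $X_j$.
2. Draw $z$ uniformly from $[(A_jL_{j-1})(X_j),(A_jU_{j-1})(X_j)]$, or from $[0,1]$ if $j=4$.
3. Output $1$ if $z\le L_j(X_j)$, output $0$ if $z\ge U_j(X_j)$, and otherwise continue.

We bound only the calls of Algorithm 2, and make no claim about its computation time.

*Statistical guarantees.* Call a system *smooth of order $k$* if some polynomial $q$ of degree at most $k$ satisfies
$$f(\theta+h\xi)=q(\theta+h\xi)+o(|h|^k)\quad(h\to0)\qquad\text{for every }\xi.$$
Its *margin* $\Delta$ is the largest $\delta\in[0,1]$ such that one positional strategy attains $f(x)$ at all $x$ with $\|x-\theta\|\le\delta$. For a given graph and rewards, almost every choice of probabilities or rates has $\Delta>0$.

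**Theorem 2.** *Algorithm 2 is an exact coin, and $\mathbb P(N>t)=O(\sqrt{K/t})$. Moreover:*

- *(a) if the system is smooth of order 1, then $\mathbb P(N>t)=O_M(1/t)$;*
- *(b) if it is smooth of order 2, then $\mathbb EN<\infty$;*
- *(c) if $\Delta>0$, then $\mathbb EN=O(K/\Delta)$.*

**Theorem 3.** *Every exact greybox coin satisfies the following.*

- *(a) On every system that is not smooth of order 1, $\mathbb E\sqrt N=\infty$.*
- *(b) On every system that is not smooth of order 2, $\mathbb EN=\infty$.*
- *(c) For each $\Delta\in(0,3/4]$, some three-state MDP with $p\ge1/4$ and margin $\Delta$ has $\mathbb EN\ge1/(30\Delta)$.*

Parts (a) and (b) hold even if the coin is told $G$ and a bound $p_{\min}<p$.

**Corollary 1.** *Algorithm 2 has finite expected cost on every system on which some exact coin does. On every other system, its tail exponent, $1/2$ or $1$, is the best possible.*

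Both exponents occur. The MDP in (D1) is not smooth of order 1. Now let two actions each lead with equal probability to states $s_1,s_2$, both of which win with probability $1/2$. The values of the two actions differ by a product of two independent parameters that vanish at $\theta$. This MDP is smooth of order 1 but not of order 2.

## 5 Algorithm for Greybox Markov Chains

Once a strategy is fixed, we can sample a state from the long-run distribution itself.

*Forests.* A *forest* is an acyclic set of non-loop transitions, at most one leaving each state, that has the largest possible size. Following it from $s_{\rm init}$ ends in a state, which we call its *root*. Put $W(y)=\sum_F\prod_{e\in F}y_e$, summing over forests.

The Markov chain tree theorem [12] states that in any finite chain, the expected long-run fraction of time spent in $s$ is
$$\sum_{F\text{ with root }s}\ \prod_{e\in F}R_e\Big/W(R).\tag{3}$$
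It extends to continuous time by uniformization, since all forests have the same size.

Assume $n\ge2$. Below, $e$ ranges over non-loop transitions, and states without such transitions are skipped.

**Algorithm 3.** Find $G$. Repeat the following trial with fresh calls until it accepts.

1. Call each state $s$ until each of its transitions has occurred $n$ times. Let $T_s$ be the total holding time. Write $T_e=T_s$ for $e$ leaving $s$.
2. Sample each $s$ afresh for total holding time $T_s$. Let $C_e$ count the occurrences of $e$, and set $y_e=C_e/T_e$. Reject if $W(y)=0$.
3. Draw a forest $F$ with probability $\prod_{e\in F}y_e/W(y)$.
4. Let $y^F_e=y_e$ for $e\in F$, and $y_e^F=y_e+1/T_e$ otherwise. With probability $W(y)/W(y^F)$, accept and return the root of $F$.

**Theorem 4.** *Algorithm 3 returns a state with exactly the distribution (3), and $\mathbb EN\le42n^2/p$.*

*Conversely, let $n\ge5$, $p_{\min}\le1/5$ and $0\le\eta\le1/4$. Every $\eta$-coin has $\mathbb EN=\Omega(n^2/p_{\min})$ on some chain with at most $n$ states and $p\ge p_{\min}$, even if it is told $G$ and $p_{\min}$.*

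Flipping a coin of bias $r(s)$ at the returned state gives an exact coin. The lower bound only uses a constant gap between two biases, so it also applies to approximate sampling with a small constant error. For chains, exactness therefore costs only a constant factor in the worst case.

## 6 Algorithm for Blackbox MDP and CTMDP

A blackbox algorithm may miss a transition, and the chance of this depends on the unknown probability of that transition. We make the chance *known* by occasionally discarding transitions that we have seen. The effect of the misses can then be inverted.

**Lemma 4.** *Let $0<\beta\le1/2$, and consider a pair with $d$ transitions not yet kept. There is a blackbox procedure, called an* attempt, *that keeps each of them independently with probability exactly $1-\beta$. Its expected cost is $O((\ln(1/\beta)+d)/p_{\min})$.*

*Exploration.* Repeatedly take the unprocessed pair with the least name among the states reachable through kept transitions. On the $j$-th pair, make attempts with
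$$\beta_{j,i}=\frac{\eta\,2^{-i}}{j(j+1)},\qquad i=1,2,\dots,$$
until one keeps nothing new. When no pair remains, return the set of kept transitions.

Let $\mathcal H$ consist of the sets $H\subseteq G$ in which the source of every transition is reachable from $s_{\rm init}$ within $H$. Let $\Pi(H,H')$ be the probability that this process returns $H'$ when the existing transitions are those of $H$. By Lemma 4, it involves no unknown probability or rate.

*Coins on subgraphs.* Algorithms 1–3 can be run with any $H\in\mathcal H$ in place of $G$. They then ignore occurrences of other transitions, keep all holding times, and treat a pair without transitions as absorbing. Their analysis is unchanged. For $H=\emptyset$ we flip a coin of bias $r(s_{\rm init})$.

**Algorithm 4.**

1. Explore, obtaining $H$.
2. Choose $H'\subseteq H$ with probability $(1-2\eta)|\Pi^{-1}(H,H')|$. With the remaining probability, output a fair bit and stop.
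3. Run one of the greybox coins on $H'$ with fresh calls. Output its result, negated if $\Pi^{-1}(H,H')<0$.

**Theorem 5.** *For $0<\eta<1/2$, Algorithm 4 is a blackbox $\eta$-coin. Apart from at most one run of the greybox coin, its expected cost is $O\big(m(n+\ln(2m/\eta))/p_{\min}\big)$.*

**Theorem 6.** *For $p_{\min}\le1/2$ there is no exact blackbox coin, even for irreducible Markov chains. For $n\ge5$, $p_{\min}\le1/5$ and $0<\eta\le1/4$, the optimal worst-case expected cost of a blackbox $\eta$-coin on chains with at most $n$ states is*
$$\Theta\big(n\,(n+\ln(1/\eta))/p_{\min}\big).$$

The coin is not told $n$. If $B$ is the output of Algorithm 4, then $(B-\eta)/(1-2\eta)$ is a bounded and exactly unbiased estimator of $v$. Every threshold question about $v$ thus becomes a question about one Bernoulli parameter, in the blackbox setting too.

## 7 Conclusion

The undecided outcome of **stay** can be removed in greybox systems. In blackbox systems it can be traded for an arbitrarily small known shrinkage, and that shrinkage cannot be zero. Smoothness of the value decides exactly when the greybox coin can have finite expected cost.

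For Markov chains our bounds are tight up to constants. For MDP we have not shown that the polynomial $K$ is optimal. We have also not optimized constants or implemented the algorithms. Our cost bounds rely on calls at any previously met state. If only runs from $s_{\rm init}$ are available, each call can be emulated by walking to the required state, which preserves exactness but can add an exponential cost.

# Appendix

## A Proofs of Section 3

**Proof of Lemma 1.** For a CTMDP, (1) follows from (3), with $r_F$ the reward of the root.

For an MDP, a forest has weight $\prod_{e\in F}e^{x_e}/\lambda_{s(e)}$. Here $s(e)$ is the source of $e$, and $\lambda_s$ is the sum of $e^{x_e}$ over the transitions of $(s,\sigma(s))$. Multiply all weights by the product of the non-zero $\lambda_s$ and expand. Each resulting monomial contains at most one transition per state, which gives (1).

Replacing $x$ by $x+\xi$ multiplies each $e^{x(F)}$ by a factor between $e^{-\|\xi\|/2}$ and $e^{\|\xi\|/2}$. This gives (2) for $v_\sigma$, using the coefficients $1-r_F$ for the second inequality. Both inequalities survive the maximum over $\sigma$. ∎

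Put $u=\min(f,1-f)\le1/2$. From (2),
$$|f(x+\xi)-f(x)|\le(e^{\|\xi\|}-1)u(x),\qquad \operatorname{sl}(f,y)\le u(y)\le e^{\|y-x\|}u(x).\tag{4}$$

**Proof of Lemma 2.** (1) The variable $R_eS_{k,e}$ has law $\mathrm{Gamma}(k,1)$, so its logarithm has mean $\psi(k)$ and variance $\psi'(k)$. Hence $X_i-\theta$ has independent centred coordinates of variance $\tau_i$. The ratio $S_{k_i,e}/S_{k_j,e}$ has law $\mathrm{Beta}(k_i,k_j-k_i)$ and is independent of $(S_{k,e})_{k\ge k_j}$. The claims follow.

(2) Let $k=k_i$, $Z=X_i-\theta$ and $\ell=\lceil\log_2(2|G|)\rceil$. We use $1/z\le\psi'(z)\le2/z$ for $z\ge1$. For $|h|\le k/2$, Taylor's theorem gives
$$\ln\mathbb Ee^{hZ_e}=h\psi(k)+\ln\Gamma(k-h)-\ln\Gamma(k)\le2h^2/k.$$
Taking $h=\sqrt{k\ell}/2$ yields $\mathbb Ee^{h\|Z\|_\infty}\le2|G|e^{\ell/2}\le4^\ell$. Since $h/(2\ell)=2n4^i$, Jensen's inequality gives the first bound. By part 1, $X_i-X_j=\mathbb E[Z\mid X_i-X_j]$, and Jensen's inequality gives the second.

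(3) Fix a pair and $k\ge n$. The probability that one of its transitions occurs fewer than $k$ times in $t$ calls is at most
$$n2^k(1-p/2)^t\le4^ke^{-pt/2}.$$
Summing the minimum of this and $1$ over $t$ shows that
$$\text{seeing each transition of a pair }k\text{ times takes at most }6k/p\text{ expected calls.}\tag{5}$$
More than $8k/p$ calls are needed with probability at most $e^{-2k}$.

Now take $k=k_i$. The number of sampled pairs is at most $m$, and also at most $|G|\le e^{k_i}$. Hence $\mathbb EN_i\le 6mk_i/p$ and $\mathbb P(N_i>8mk_i/p)\le e^{-k_i}\le16^{-i}$. Since $|G|\le m^2$, we have $mk_i/p=O(K16^i)$. The calls that find $G$ are an initial part of the same streams. ∎

For $t\ge cK$, let $j$ be the largest integer with $cK16^j\le t$. Then $16^{-j}=O(K/t)$, and Algorithms 1 and 2 both satisfy
$$\mathbb P(N>t)\le\mathbb P(\text{some }X_i\text{ with }i>j\text{ is requested})+16^{-j}.\tag{6}$$

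## B Proofs of Theorems 1 and 2

**Proof of Theorem 1.** By Lemma 2 and Jensen's inequality, $1<\rho_j\le2^{4^{1-j}}$. Hence
$$\mathbb P(J>j)=1-\alpha_j\le\sum_{i>j}\ln\rho_i\le4^{-j},$$
and (6) gives the tail bound.

Let $B$ be the output. For $j\ge1$ we have $\mathbb P(J=j)=\alpha_{j-1}(\rho_j-1)$. The reweighting cancels the denominator of $b$. Since $\xi_j$ is independent of $X_j$ and $X_j+\xi_j=X_{j-1}$,
$$\begin{aligned}\mathbb P(J=j,B=1)&=\alpha_{j-1}\,\mathbb E\big[e^{\|\xi_j\|}f(X_j)-f(X_j+\xi_j)\big]\\&=\alpha_j\,\mathbb Ef(X_j)-\alpha_{j-1}\,\mathbb Ef(X_{j-1}).\end{aligned}$$
Together with $\mathbb P(J=0,B=1)=\alpha_0\mathbb Ef(X_0)$, these terms sum to $\lim_j\alpha_j\mathbb Ef(X_j)$. The limit is $f(\theta)$, because $f$ is bounded and continuous and $X_j\to\theta$ in probability. ∎

**Proof of Lemma 3.** By its definition, $\omega$ is non-decreasing in $\kappa$ and satisfies
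$$e^{-\|\xi\|/\kappa}\omega(\kappa,x)\le\omega(\kappa,x+\xi)\le e^{\|\xi\|/\kappa}\omega(\kappa,x).\tag{7}$$
Taking $q=0$ and using (4) gives $\omega(\kappa,x)\le u(x)$. The bounds on $\psi'$ give $0<c_j\le1$. Therefore $\gamma_4\le u/2$ and $|g_4-f|\le(\rho_4-1)u\le u/2$. This proves the first claim.

For $j\ge5$ we have $g_j-A_jg_{j-1}=D_jf$, where
$$D_j=(1+c_j)I-(1+c_j+c_{j-1})A_j+c_{j-1}A_jA_{j-1}.$$
The operator $D_j$ annihilates every polynomial $q$ of degree at most two. Indeed, let $2a$ be the trace of its Hessian. Then $A_jq=q+(\tau_{j-1}-\tau_j)a$, so $q-c_j(A_jq-q)=q-\tau_ja$. Also $A_j(q-\tau_{j-1}a)=q-\tau_ja$.

Fix $x$ and $q$, and let $w$ be the supremum in the definition of $\omega(\kappa_j,x)$. Adjust the constant term of $q$ so that $\varphi=f-q$ vanishes at $x$. For a vector $\zeta$, put $z=4^{j-2}\|\zeta\|$. Integrating the slope along a segment gives
$$|\varphi(x+\zeta)|\le w\|\zeta\|e^{\|\zeta\|/\kappa_j}=\tfrac12w\kappa_j\,ze^{z/2}\le\tfrac12w\kappa_je^z.$$
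By Lemma 2, the expectation is at most $w\kappa_j$ both for $\zeta=\xi_j$ and for $\zeta=\xi_j+\xi_{j-1}$. Thus $|D_jf(x)|=|D_j\varphi(x)|\le4w\kappa_j$. Taking the infimum over $q$ gives $|D_jf|\le\gamma_j$.

By Lemma 2 and Jensen's inequality, $\mathbb Ee^{-\|\xi_j\|/\kappa_{j-1}}\ge1/2$. So (7) and monotonicity in $\kappa$ give
$$A_j\gamma_{j-1}\ge\gamma_{j-1}/2\ge2\gamma_j\ge\gamma_j+|D_jf|.$$
This is the second claim. ∎

**Proof of Theorem 2.** *Correctness.* Let $\mathcal G_j$ be the $\sigma$-algebra generated by $X_j,X_{j+1},\dots$. We claim that, given $\mathcal G_j$, the algorithm has output $1$ by round $j$ with probability $L_j(X_j)$, and $0$ with probability $1-U_j(X_j)$. This is clear for $j=4$.

Suppose it holds for $j-1$, and let $[l,l']$ be the interval used in round $j$. Since $\xi_j$ is independent of $\mathcal G_j$, the two probabilities before round $j$, given $\mathcal G_j$, are $l$ and $1-l'$. Round $j$ is thus reached with conditional probability $l'-l$. By Lemma 3, it adds $L_j(X_j)-l$ to the first probability and $l'-U_j(X_j)$ to the second. This proves the claim.

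By (7) and Lemma 2,
$$\mathbb P(\text{undecided after round }j)=2\,\mathbb E\gamma_j(X_j)\le16\kappa_j\,\omega(\kappa_j,\theta).\tag{8}$$
This is $O(4^{-j})$, so the algorithm halts almost surely and (6) gives the general tail bound. Since $L_j\to f$ uniformly, the bias is $\lim_j\mathbb EL_j(X_j)=f(\theta)$.

For the remaining parts we use two observations. Near $\theta$, only strategies that are optimal at $\theta$ can be optimal. Also, $\operatorname{sl}(f-q,y)$ is at most the largest $\operatorname{sl}(v_\sigma-q,y)$ over the $\sigma$ that are optimal at $y$.

*(a)* Let $q$ be the first-order expansion and let $\sigma$ be optimal at $\theta$. Then $v_\sigma\le f$ with equality at $\theta$, which forces $\nabla v_\sigma(\theta)=\nabla q$. Hence $\operatorname{sl}(f-q,\theta+\xi)=O_M(\|\xi\|)$ near $\xi=0$, and by (4) everywhere. So $\omega(\kappa,\theta)=O_M(\kappa)$. Now apply (8) and (6).

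*(b)* Let $q$ be the second-order expansion. As in (a), the gradients of $q$ and of each optimal $v_\sigma$ agree at $\theta$. Thus
$$(v_\sigma-q)(\theta+\xi)=-P_\sigma(\xi)+O_M(\|\xi\|^3)$$
for a quadratic form $P_\sigma$. Smoothness of order 2 says that $\min_\sigma P_\sigma\equiv0$. So each $P_\sigma$ is positive semidefinite, and their kernels cover $\mathbb R^G$. Finitely many proper subspaces cannot cover it, so some $P_\sigma$ is zero. Hence $(f-q)(\theta+\xi)\ge-O_M(\|\xi\|^3)$.

A strategy that is optimal at a nearby point $\theta+\xi$ therefore has $P_\sigma(\xi)=O_M(\|\xi\|^3)$. By semidefiniteness, $\nabla P_\sigma(\xi)=O_M(\|\xi\|^{3/2})$. The Taylor remainder has gradient $O_M(\|\xi\|^2)$. Hence $\operatorname{sl}(f-q,\theta+\xi)=O_M(\|\xi\|^{3/2})$ near $\xi=0$. This bound holds everywhere, since the slope grows at most linearly. So $\omega(\kappa,\theta)=O_M(\kappa^{3/2})$.

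Given the past, round $j+1$ needs $O(K16^j)$ expected calls by (5). Therefore (8) gives
$$\mathbb EN=O\Big(K+K\sum_{j\ge4}4^j\omega(\kappa_j,\theta)\Big),\tag{9}$$
which is finite.

*(c)* Let $\sigma$ witness the margin, and let $q$ be the second-order Taylor polynomial of $v_\sigma$ at $\theta$. Give the sets $F$ in (1) probabilities proportional to $e^{x(F)}$. For directions $\zeta_1,\zeta_2,\zeta_3$ put $Y_i=\zeta_i(F)-\mathbb E\zeta_i(F)$, so that $|Y_i|\le\|\zeta_i\|$. The third derivative of $v_\sigma$ at $x$ in these directions is
$$\mathbb E\big[r_F\big(Y_1Y_2Y_3-\mathbb E[Y_1Y_2Y_3]-Y_1\mathbb E[Y_2Y_3]-Y_2\mathbb E[Y_1Y_3]-Y_3\mathbb E[Y_1Y_2]\big)\big].$$
Its absolute value is at most $5\prod_i\|\zeta_i\|$. Hence $\operatorname{sl}(v_\sigma-q,\theta+\xi)\le\frac52\|\xi\|^2$.

The slope of $f-v_\sigma$ is at most $1$, and it is zero at $\theta+\xi$ for $\|\xi\|<\Delta$. So $\omega(\kappa,\theta)\le2\kappa^2+e^{-\Delta/\kappa}$. Since $\sum_j4^je^{-\Delta4^j/32}=O(1/\Delta)$, (9) gives $\mathbb EN=O(K/\Delta)$.

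Finally, $\Delta>0$ unless $\theta$ is a zero of some $v_\sigma-v_{\sigma'}$ that is not identically zero. These functions are analytic, so such $\theta$ form a null set. For MDP this set is invariant under rescaling each pair, so it is also null among the normalized parameters. ∎

## C Proof of Theorem 3

Fix $\xi$ with $\|\xi\|_\infty\le1$ and let $|h|\le1$. All expectations are under $\theta$. Suppose the $i$-th call returns transition $e_i$ and, for a CTMDP, holding time $t_i$. The log-likelihood ratio of $\theta+h\xi$ against $\theta$ for this call is
$$h\xi_{e_i}-t_i\sum_eR_e(e^{h\xi_e}-1)\quad\text{(CTMDP)},\qquad h\xi_{e_i}-\ln\sum_eR_ee^{h\xi_e}\quad\text{(MDP)},$$
where $e$ ranges over the transitions of the called pair.

Write it as $hY_i-h^2Q_i(h)$, where $Y_i$ is its derivative at $h=0$ and $Q_i$ is continuous. Let $V_i=\lambda t_i$ for a CTMDP, with $\lambda$ the exit rate of the pair, and $V_i=1$ for an MDP. Then $0\le Q_i(h)\le V_i$. Given the past,
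$$\mathbb EV_i=1,\qquad\mathbb EY_i=0,\qquad\mathbb EY_i^2=2\,\mathbb EQ_i(0)\le1.$$
Moreover, $Y_i$ is linear in $\xi$ and $Q_i(0)$ is a quadratic form in $\xi$.

Let $Y$, $Q(h)$ and $V$ be the sums over $i\le N$. Put $\Lambda_h=e^{hY-h^2Q(h)}$, and let $B$ be the output. The coin halts almost surely under both parameters, so
$$\mathbb E\Lambda_h=1,\qquad f(\theta+h\xi)=\mathbb E[B\Lambda_h].$$
Since $(\Lambda_h+\Lambda_{-h})/2\ge\sqrt{\Lambda_h\Lambda_{-h}}\ge e^{-h^2V}$,
$$\frac{f(\theta+h\xi)+f(\theta-h\xi)}2-f(\theta)=\mathbb E\Big[(1-B)\Big(1-\frac{\Lambda_h+\Lambda_{-h}}2\Big)\Big]\le\mathbb E\min(1,h^2V).\tag{10}$$

*(a)* Two optimal strategies must have different gradients at $\theta$, since otherwise the system is smooth of order 1. For a suitable $\xi$, the left side of (10) is then at least a positive multiple of $h$ as $h\downarrow0$. For an integer $t$ and $h=t^{-1/2}$, the right side is at most
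$$\mathbb P(N>t)+\mathbb E\min(N,t)/t\le2\,\mathbb E\min(N,t)/t.$$
So $\mathbb E\min(N,t)/\sqrt t$ stays bounded away from zero. But $\min(N,t)/\sqrt t$ tends to zero pointwise and is at most $\sqrt N$. By dominated convergence, $\mathbb E\sqrt N$ cannot be finite.

*(b)* Suppose $\mathbb EN<\infty$. Optional stopping gives $\mathbb EV=\mathbb EN$, $\mathbb EY=0$ and $\mathbb EY^2=2\,\mathbb EQ(0)$. By dominated convergence, $Q(h)\to Q(0)$ in $L^1$.

The variables $(\Lambda_h-1-\ln\Lambda_h)/h^2$ are non-negative and tend pointwise to $Y^2/2$. Their means equal $\mathbb EQ(h)$, which tends to $\mathbb EY^2/2$. By Scheffé's lemma they converge in $L^1$. Therefore
$$f(\theta+h\xi)=f(\theta)+h\,\mathbb E[BY]+h^2\,\mathbb E\big[B(Y^2/2-Q(0))\big]+o(h^2).$$
The two coefficients are a linear and a quadratic form in $\xi$. So the system is smooth of order 2.

*(c)* Let the initial state have two actions, each leading to absorbing states of rewards $1$ and $0$. Let their winning probabilities be $\phi(0)$ and $\phi(g)$, where $\phi(z)=1/(1+e^{-z})$ and $g=2\Delta/3\le1/2$. A perturbation $\xi$ can change the difference of the two log-odds by up to $4\|\xi\|_\infty=2\|\xi\|/3$. So the margin is $\Delta$.

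Apply (10) with $h=2g$ and $\xi$ the indicator of the first action's winning transition. This gives
$$4g^2\,\mathbb EN\ge\frac{\phi(2g)-\phi(g)}2\ge\frac{g\,\phi'(1)}2\ge\frac g{11}.$$
Hence $\mathbb EN\ge1/(44g)\ge1/(30\Delta)$. ∎

## D Proof of Theorem 4

*Correctness.* Given $T$, the counts $C_e$ are independent Poisson variables with means $R_eT_e$. A Poisson variable $C$ of mean $\mu$ satisfies $\mathbb E[C\varphi(C)]=\mu\,\mathbb E\varphi(C+1)$. Apply this to each $e\in F$. The probability, given $T$, that a trial accepts $F$ is
$$\mathbb E\Big[\frac{\prod_{e\in F}C_e/T_e}{W(y^F)}\,\Big|\,T\Big]=\prod_{e\in F}R_e\cdot\mathbb E\Big[\frac1{W(y^+)}\,\Big|\,T\Big],\qquad y_e^+=\frac{C_e+1}{T_e}.$$
A fraction with zero numerator is read as zero. The last factor does not depend on $F$, so the returned root has distribution (3).

*Cost.* A trial accepts with probability $W(R)\,\mathbb E[1/W(y^+)]$, which is at least $W(R)/\mathbb EW(y^+)$ by Jensen's inequality. Since $T_e$ is at least a $\mathrm{Gamma}(n,R_e)$ variable, $\mathbb E[1/T_e]\le R_e/(n-1)$. Hence $\mathbb Ey_e^+\le R_e\,n/(n-1)$.

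A forest has at most $n-1$ transitions, all from different states, and different states are sampled independently. So
$$\mathbb EW(y^+)\le\Big(1+\frac1{n-1}\Big)^{n-1}W(R)<2.72\,W(R).$$
Thus fewer than $2.72$ trials are needed in expectation.

By (5), step 1 takes at most $6n/p$ expected calls per state. This expectation equals $\lambda_s\mathbb ET_s$, where $\lambda_s$ is the exit rate. Step 2 takes $\lambda_s\mathbb ET_s+1$ expected calls. A trial therefore costs at most $13n^2/p$, and finding $G$ costs at most $6n^2/p$. Wald's identity gives $\mathbb EN\le42n^2/p$.

*Lower bound.* Let $b=\lfloor(n-1)/2\rfloor\ge2$. Take the states $0,\dots,2b$, with initial state $b$, absorbing ends, and reward $1$ only at $2b$. In the first chain, an inner state moves up and down with probability $2p_{\min}$ each, and otherwise stays. In the second, it moves up with probability $2p_{\min}(1+1/b)$ and down with probability $2p_{\min}(1-1/b)$.

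The first value is $1/2$. By the gambler's ruin formula, the second is at least $1/(1+e^{-2})>0.88$. The two biases of an $\eta$-coin therefore differ by at least $0.19$. One call has Kullback–Leibler divergence at most
$$-2p_{\min}\ln(1-b^{-2})\le3p_{\min}/b^2.$$
The chain rule and Pinsker's inequality give $3p_{\min}b^{-2}\,\mathbb EN\ge2\cdot0.19^2$ on the first chain. ∎

## E Proofs of Section 6

We use the following theorem of Huber [6]. Let $C>1$ and $0<\epsilon<1$. Given a coin of unknown bias $\mu\le(1-\epsilon)/C$, one can flip a coin of bias $C\mu$ with at most $9.5\,C/\epsilon$ expected flips.

**Proof of Lemma 4.** Make a Poisson number of calls with mean $T=\ln(2/\beta)/p_{\min}$. A transition $e$ of probability $p_e$ is missed with probability $\mu_e=e^{-Tp_e}\le\beta/2$, independently of the others.

Suppose $e$ is seen and not yet kept. We can flip a coin of bias $\mu_e$ by repeating the experiment with fresh calls, stopping as soon as $e$ appears. This takes at most $1/p_{\min}$ expected calls. Huber's theorem then gives a coin of bias $\mu_e/\beta$ from at most $19/\beta$ such flips in expectation.

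Draw $I\ge0$ with $\mathbb P(I=i)=(1-\beta)\beta^i$. Keep $e$ if $I$ independent flips of the new coin all succeed. This has probability
$$\sum_{i\ge0}(1-\beta)\beta^i(\mu_e/\beta)^i=\frac{1-\beta}{1-\mu_e}.$$
So $e$ is seen and kept with probability $1-\beta$. These events are independent, since each transition uses its own fresh calls. As $\mathbb EI\le2\beta$, each transition costs at most $38/p_{\min}$ further expected calls. ∎

**Proof of Theorem 5.** *Correctness.* Exploration of $H$ returns $H$ unless some attempt keeps nothing while a transition of its pair is still outstanding. Hence $\Pi(H,H)\ge1-\sum_{j,i}\beta_{j,i}=1-\eta$.

The absolute row sums of $I-\Pi$ are thus at most $2\eta$. So $\Pi^{-1}=\sum_{k\ge0}(I-\Pi)^k$ exists, and its absolute row sums are at most $1/(1-2\eta)$. Since $\Pi$ is triangular with respect to inclusion, row $H$ of $\Pi^{-1}$ involves only subsets of $H$ and can be computed from $H$. Step 2 is therefore well defined.

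Let $b(H')$ be the bias of the greybox coin on $H'$, so that $b(G)=v$. For the output $B$,
$$\mathbb E[2B-1]=(1-2\eta)\sum_{H,H'}\Pi(G,H)\,\Pi^{-1}(H,H')\,(2b(H')-1)=(1-2\eta)(2v-1).$$
This is the required bias.

*Cost.* Each transition is outstanding in at most two attempts in expectation. So the terms $d/p_{\min}$ in Lemma 4 total $O(mn/p_{\min})$.

For the logarithmic terms, fix the $j$-th pair and put $z_i=\ln(1/\beta_{j,i})$. The first two attempts contribute $O(\ln(2m/\eta)/p_{\min})$. Attempt $i+2$ contributes $O(z_i/p_{\min})$, and it occurs only if some transition is outstanding after $i$ attempts. That event has probability at most $\min(1,ne^{-z_1-\dots-z_i})$, and
$$\sum_{i\ge1}z_i\min(1,ne^{-z_1-\dots-z_i})\le\int_0^\infty\min(1,ne^{-z})\,dz=1+\ln n.$$
Summing over the pairs gives the bound. ∎

**Proof of Theorem 6.** Consider an $\eta$-coin with $0\le\eta\le1/4$. Run it on a deterministic cycle of $n$ states with reward $1$. Let $B$ be its output and $N^{(s)}$ its number of calls at $s$. Then $\mathbb P(B=1)=1-\eta$.

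Modify the cycle so that, with probability $p_{\min}$, the state $s$ enters a path of $\ell$ new states of reward $0$ that leads back to $s$. This chain is irreducible, and its value tends to $0$ as $\ell\to\infty$. Each execution on the cycle also occurs on the modified chain, with its probability multiplied by $(1-p_{\min})^{N^{(s)}}$. Letting $\ell\to\infty$ gives
$$\eta\ge\mathbb E\big[B\,(1-p_{\min})^{N^{(s)}}\big].$$
The right side is positive, so $\eta=0$ is impossible.

For $\eta>0$, apply Jensen's inequality conditionally on $B=1$, together with $-\ln(1-p_{\min})\le2p_{\min}$. This gives
$$\mathbb EN^{(s)}\ge\frac{1-\eta}{2p_{\min}}\ln\frac{1-\eta}\eta.$$
Summing over $s$ yields $\Omega(n\ln(1/\eta)/p_{\min})$, and Theorem 4 yields $\Omega(n^2/p_{\min})$. The matching upper bound is Theorem 5 with Algorithm 3 as the greybox coin. ∎
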